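\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\req}[1]{Eq.~(\ref{#1})}

\title{Sigsoftmax by Reflection:\\
A Short Proof That It Breaks the Softmax Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the inputs of softmax lie in a $d$ dimensional vector space, its
log-probabilities span at most $d+1$ dimensions (the softmax bottleneck).
Kanai et al.\ introduced sigsoftmax and proved that it can exceed this bound.
However, their proof solves a linear system with logarithmic coefficients, and
it treats only $d=1$ with $M=3$ classes. In this paper, we give a proof of a few
lines that covers every pair $(d,M)$ for which the statement can hold. It
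compares the outputs at $\bm z$ and $-\bm z$, and it uses no elimination,
determinant, derivative or limit. With one further argument, we determine the
span of log-sigsoftmax exactly, for every input space.
\end{abstract}

\section{Introduction}
A neural language model usually turns a hidden vector of length $d$ into a
distribution over $M$ words by applying a linear map and then softmax. Yang et
al.~\cite{yang} observed that the resulting matrix of log-probabilities has rank
at most $d+1$, however powerful the rest of the network is. To remove this
restriction at no cost in parameters, Kanai, Fujiwara, Yamanaka and
Adachi~\cite{kanai} multiplied each exponential in softmax by a sigmoid, and
called the result sigsoftmax. Their main theorem \cite[Theorem~3]{kanai} states
that, for some $d$ dimensional input space, no $d+1$ dimensional vector space
contains the range of log-sigsoftmax. However, its proof is a page of
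calculation on one example, from which it is hard to see where the extra
dimension comes from.

In this paper, we replace that calculation with three observations about the
span of the outputs: (i) the zero input puts the constant vectors in the span,
(ii) opposite inputs put the whole input space in the span, and (iii) one output
violates a linear equation that all of these vectors satisfy. The proof relies
on no earlier result and works for all $1\le d\le M-2$ at once. We then add two
results that the proof does not need: a formula for the span, and a correction
to the comparison of the ranges of softmax and sigsoftmax in \cite{kanai}.

\section{Preliminaries}
\subsection{Softmax and sigsoftmax}
Let $M\ge2$. We write $\bm e_1,\dots,\bm e_M$ for the standard basis of $\R^M$
and $\bm 1$ for their sum. Scalar functions act on vectors elementwise. As in
\cite{kanai}, the input $\bm z=\bm W\bm h$ ranges over a $d$ dimensional
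subspace $S\subseteq\R^M$, where the weight matrix $\bm W\in\R^{M\times d}$ has
rank $d$ and $\bm h\in\R^d$ is arbitrary. Softmax is
$[\bm f_s(\bm z)]_i=e^{z_i}/\sum_m e^{z_m}$, and the sigmoid is
$\sigma(x)=1/(1+e^{-x})$.

\begin{definition}[Sigsoftmax \cite{kanai}]
Sigsoftmax is the function $\bm f$ given by
\begin{align}
[\bm f(\bm z)]_i=\frac{g(z_i)}{\sum_{m=1}^M g(z_m)},\qquad
g(x)=e^x\sigma(x)=\frac{e^{3x/2}}{e^{x/2}+e^{-x/2}}.
\label{def}
\end{align}
\end{definition}

We write $g$ in the last form because its denominator is an even function.

\subsection{Softmax bottleneck}
In terms of ranges, the bottleneck takes the following form.

\begin{theorem}[Softmax bottleneck \cite{yang,kanai}]
For every $S$, the set $\{\log\bm f_s(\bm z)\mid\bm z\in S\}$ lies in
$S+\R\bm1$, which has dimension at most $d+1$.
\end{theorem}
\begin{proof}
We have $\log\bm f_s(\bm z)=\bm z-\log(\sum_m e^{z_m})\bm1$.
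\end{proof}

\subsection{Related work}
\label{related}
The appendix of \cite{kanai} contains the only proof we know that was written
for sigsoftmax. It uses inputs of the form $\bm0,\bm u,-\bm u$, and we keep that
choice. Ganea et al.~\cite{ganea} studied learnable monotone nonlinearities, and
noted that sigsoftmax came with no guarantee of reaching full rank. Madden and
Thrampoulidis~\cite{madden} proved that $\phi(\bm A\bm B^T)$ has full rank for
generic $\bm A,\bm B$ whenever $\phi$ is real analytic and not a polynomial.
Related results on the linear independence of neurons appear in
\cite{sussmann,ito,zhang}. Recently, Luo et al.~\cite[Appendix~A]{luo} showed
that a mixture of two softmaxes exceeds the bound for $d=1$ and $M=3$. They
factor a $3\times3$ determinant with a constant row and two mirror-image rows,
and one factor is the second difference that we use in step (iii). The symmetry
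behind step (ii), that softplus is a linear function plus an even function, is
well known; see, e.g., \cite{theiss}. Our contribution is to use this symmetry
to recover the whole input space from the outputs.

\section{Proposed proof}
\subsection{Reanalysis of the range of log-sigsoftmax}
We work with the span
\begin{align*}
V=\mathrm{span}\{\log\bm f(\bm z)\mid\bm z\in S\}.
\end{align*}
Instead of testing particular outputs for linear independence, we show that $V$
strictly contains the space $S+\R\bm1$ to which log-softmax is confined. This
gives the main theorem of \cite{kanai} in the following form.

\begin{theorem}
\label{main}
For all $d$ and $M$ with $1\le d\le M-2$, there is a $d$ dimensional subspace
$S\subseteq\R^M$ such that $\{\log\bm f(\bm z)\mid\bm z\in S\}$ is contained in
no $d+1$ dimensional vector space.
\end{theorem}
\begin{proof}
(i) Since $\log\bm f(\bm0)=-(\log M)\bm1$, we have $\bm1\in V$. Hence
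$\log g(\bm z)\in V$ for all $\bm z\in S$, as it differs from $\log\bm f(\bm z)$
by a multiple of $\bm1$.

(ii) By \req{def}, $\log g(\bm z)-\log g(-\bm z)=3\bm z$. Hence
$S+\R\bm1\subseteq V$.

(iii) Let $S$ be spanned by $\bm u=\bm e_1-\bm e_3$ and the $d-1$ vectors
$\bm e_j$ with $4\le j\le d+2$. Then $S+\R\bm1$ has dimension $d+1$, and all its
vectors $\bm v$ satisfy $v_1+v_3=2v_2$. The vector $\log g(\bm u)\in V$ does
not, because
\begin{align*}
g(1)\,g(-1)=\frac{1}{e+2+e^{-1}}<\frac14=g(0)^2 .
\end{align*}
Therefore $\dim V\ge d+2$.
\end{proof}

The proof shows where each dimension comes from. The uniform distribution
supplies one, the odd part of $\log g$ supplies $d$, and the even part supplies
the one that softmax lacks.

The quantifiers in Theorem~\ref{main} cannot be widened. If $d=0$, the range is
a single vector, and if $d\ge M-1$, then $\R^M$ itself has dimension at most
$d+1$. Nor does the conclusion hold for every $S$. If $S$ is spanned by
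$\bm e_1,\dots,\bm e_d$, the last $M-d$ elements of each output are equal, and
so the range lies in $S+\R\bm1$.

\subsection{Number of linearly independent outputs}
Steps (i) and (ii) are valid for every $S$, so only the even part of $\log g$
remains to be examined for a general weight matrix. Let $\bm w_i^T$ be the
$i$-th row of $\bm W$. An even function cannot distinguish rows that agree up to
sign, which leads us to the space
\begin{align*}
E=\{\bm v\in\R^M\mid v_i=v_j\text{ whenever }\bm w_i=\pm\bm w_j\}.
\end{align*}
The next theorem says that there is no other obstruction.

\begin{theorem}
\label{exact}
For every $\bm W$ with $d\ge1$, we have $V=S+E$. In particular, if no two rows
of $\bm W$ are equal or opposite, then $V=\R^M$.
\end{theorem}

We defer the proof to the appendix. The condition on the rows fails only on a
finite union of proper subspaces of $\R^{M\times d}$. When it holds, some $M$
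hidden vectors give a log-probability matrix of rank $M$, even if $d=1$. This is
an explicit guarantee of the kind that Ganea et al.~\cite{ganea} found missing.
Note that it concerns the span of the outputs, and does not say that every
distribution is an output.

\subsection{Ranges of softmax and sigsoftmax}
Kanai et al.\ also compare the ranges themselves. Their Theorem~4 states that
the range of sigsoftmax contains that of softmax when $\bm1\in S$. Its proof
treats $\bm z+k\bm1$ with $k=+\infty$ as an element of $S$. For real inputs that
argument gives inclusion in the closure, and the test in step (iii) shows that
the closure is needed.

\begin{theorem}
If $\bm1\in S$, then $\{\bm f_s(\bm z)\mid\bm z\in S\}$ is contained in the
closure of $\{\bm f(\bm z)\mid\bm z\in S\}$. It need not be contained in
$\{\bm f(\bm z)\mid\bm z\in S\}$ itself.
\end{theorem}
\begin{proof}
As in \cite{kanai}, for $\bm z\in S$ and $k\to+\infty$ we have
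\begin{align*}
[\bm f(\bm z+k\bm1)]_i
=\frac{e^{z_i}\sigma(z_i+k)}{\sum_m e^{z_m}\sigma(z_m+k)}
\longrightarrow[\bm f_s(\bm z)]_i .
\end{align*}
For the second claim, let $S=\{[k+t,k,k-t]^T\mid k,t\in\R\}$. Every softmax
output $\bm p$ on $S$ satisfies $p_1p_3=p_2^2$. A sigsoftmax output is uniform
if $t=0$. Otherwise it satisfies $p_1p_3<p_2^2$, since
\begin{align*}
g(k+t)\,g(k-t)=\frac{e^{3k}}{e^k+e^{-k}+e^t+e^{-t}}
<\frac{e^{3k}}{e^k+e^{-k}+2}=g(k)^2 .
\end{align*}
Thus the two ranges share only the uniform distribution, whereas
$\bm f_s([1,0,-1]^T)$ is not uniform.
\end{proof}

The practical conclusion of \cite{kanai} survives: if $\bm1\in S$, sigsoftmax
approximates each softmax output to any accuracy.

\section{Comparison with previous proofs}
The original proof takes $d=1$, $M=3$ and $\bm u=[1,2,0]^T$. It writes out three
outputs with their normalizing terms and eliminates two unknowns from a
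$3\times3$ system. It ends with a compound expression in logarithms that must be
nonzero, and leaves that check to the reader (the value is about $-0.42$). In
our proof, step (i) removes all normalizing terms, step (ii) replaces the
elimination, and the final check is $e+e^{-1}>2$. General $d$ and $M$ cost no
extra work.

Theorem~\ref{main}, and the equality $V=\R^M$ for generic $\bm W$, can also be
deduced by combining step (i) with the rank theorem of \cite{madden} for
$\phi=\log g$. The work then lies in that theorem, whose proof uses Hadamard
powers, the Cauchy--Binet formula and Taylor expansion. A route through the
linear independence of neurons needs Wronskians or a comparison of growth rates
\cite{zhang}. These routes give more than Theorem~\ref{main} asks for, and we
take one of them for Theorem~\ref{exact}. The proof of Theorem~\ref{main} needs
none of these tools.

\section{Conclusion}
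In this paper, we proved that sigsoftmax breaks the softmax bottleneck in all
possible dimensions from one identity, $g(x)=e^{3x}g(-x)$, and one inequality,
$g(1)g(-1)<g(0)^2$. The same symmetry led to the exact span of log-sigsoftmax,
which is the whole space whenever the rows of the weight matrix are distinct up
to sign.

\appendix
\section*{Appendix}
\section{Proof of Theorem~\ref{exact}}
We restrict the input to a generic line and compare rates of decay along it.
Both devices are standard in the study of linear independence of neurons
\cite{sussmann,zhang}.

\begin{proof}
By \req{def}, $\log g(x)=\frac32x-\psi(x)$, where
\begin{align*}
\psi(x)=\log(e^{x/2}+e^{-x/2})=\tfrac12|x|+\log(1+e^{-|x|}).
\end{align*}
Since $\psi$ is even, $\psi(\bm z)\in E$ for all $\bm z\in S$. We also have
$\bm1\in E$, and so $V\subseteq S+E$.

Conversely, steps (i) and (ii) in the proof of Theorem~\ref{main} show that $V$
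contains $\bm z$ and $\log g(\bm z)$, and hence $\psi(\bm z)$, for all
$\bm z\in S$. It remains to show that the vectors $\psi(\bm z)$ span $E$.

For each pair of rows $\bm w_i,\bm w_j$ that are neither equal nor opposite, the
equations $(\bm w_i-\bm w_j)^T\bm h=0$ and $(\bm w_i+\bm w_j)^T\bm h=0$ define
hyperplanes in $\R^d$. Choose $\bm h$ outside these finitely many hyperplanes,
and put $\bm u=\bm W\bm h$. Then $|u_i|=|u_j|$ if and only if
$\bm w_i=\pm\bm w_j$. Let $0\le b_1<\dots<b_r$ be the distinct values of
$|u_i|$. Keeping one coordinate for each value identifies $E$ with $\R^r$, and
identifies $\psi(t\bm u)$ with $[\psi(tb_1),\dots,\psi(tb_r)]^T$.

Suppose that these vectors do not span $\R^r$. Then some nonzero
$\bm a\in\R^r$ satisfies
\begin{align*}
\frac t2\sum_{l=1}^r a_lb_l+\sum_{l=1}^r a_l\log(1+e^{-tb_l})=0
\qquad\text{for all }t>0 .
\end{align*}
The second sum is bounded in $t$. Hence the first sum is zero, and so the second
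is zero for all $t>0$. Let $k$ be the least index with $a_k\ne0$. Using
$x/2\le\log(1+x)\le x$ for $0\le x\le1$, we obtain
\begin{align*}
|a_k|\le\sum_{l>k}|a_l|\,\frac{\log(1+e^{-tb_l})}{\log(1+e^{-tb_k})}
\le2\sum_{l>k}|a_l|\,e^{-t(b_l-b_k)}\longrightarrow0
\qquad(t\to+\infty),
\end{align*}
a contradiction. Therefore $E\subseteq V$, and $V=S+E$. If no two rows are equal
or opposite, then $E=\R^M$.
\end{proof}

\end{document}
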